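\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{booktabs,natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Supp}{\operatorname{Supp}}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\setcitestyle{round}

\title{Sharp Sparsity Thresholds for Spectral Embeddings of Degree-$\alpha$ Laplacians in Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

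\begin{document}
\maketitle

\begin{abstract}
Spectral methods for network data often rescale the adjacency matrix by a power $\alpha$ of the node degrees before computing an embedding. For random dot product graphs, Park and Hao proved a row-wise central limit theorem for this family when the expected degree grows faster than $(\log n)^2$. We determine, for every $\alpha$, the sparsity at which that theorem stops holding, including the leading constant. Above the threshold, the Gaussian limit is unchanged. Below it, a positive fraction of the rows are inconsistent under every orthogonal alignment. The threshold is not monotone in $\alpha$, and it has transitions at $\alpha=1/4$, $1/2$ and $1$. For $1/4\leq\alpha<1/2$, it is of order $(\log n)^{1/3}$, which is smaller than the order for both the adjacency matrix and the symmetric Laplacian. The choice $\alpha=1/4$ minimizes the threshold for every latent position distribution.
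\end{abstract}

\section{Introduction}
\label{Sec::Introduction}
Spectral embedding is the first step of many procedures for community detection. It represents the nodes of a network by the rows of a matrix of leading eigenvectors, and inference then rests on the distribution of these rows. In a sparse network, this step can fail outright. A few nodes with unusual degrees may produce eigenvalues large enough to displace those that carry the community structure.

Which nodes are harmful depends on the matrix being decomposed. The adjacency matrix $A$ is sensitive to nodes of high degree \citep{KS2003}. The symmetric Laplacian $D^{-1/2}AD^{-1/2}$, with $D$ the degree matrix, is sensitive to small groups of nodes of low degree \citep{ZR2018}. Both belong to the family of degree-$\alpha$ Laplacians
\[
    D^{-\alpha}AD^{-\alpha},\qquad\alpha\geq0,
\]
versions of which were studied by \citet{AC2018} and \citet{Fan2025}. For $\alpha\in[0,1]$, \citet[Theorem~1]{PH2026} show that the rows of the resulting embedding are asymptotically Gaussian under the random dot product graph (RDPG) model, provided that the expected-degree scale $\delta_n$ satisfies $\delta_n/(\log n)^2\to\infty$. In this paper, we ask how small $\delta_n$ can be, and how the answer depends on $\alpha$.

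Table~\ref{Tab::Preview} previews the answer. As $\alpha$ increases from zero, high-degree nodes are damped and the threshold falls. At $\alpha=1/4$, a different obstruction takes over: a node attached to many leaves, that is, to many nodes of degree one. The threshold then stays at order $(\log n)^{1/3}$ until $\alpha=1/2$, where one isolated edge is enough to compete with the signal and the threshold jumps to order $\log n$. At $\alpha=1$ a single leaf is enough, and the threshold doubles.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
\textbf{Normalization} & \textbf{Threshold for $\delta_n$} & \textbf{Obstruction}\\
\midrule
$0\leq\alpha<1/4$ & order $(\log n/\log\log n)^{(1-2\alpha)/(2-2\alpha)}$ & a node of very high degree\\
$1/4\leq\alpha<1/2$ & order $(\log n)^{1/3}$ & a node with order $\delta_n^2$ leaves\\
$1/2\leq\alpha<1$ & $(\log n)/(2\gamma)$ & an isolated edge\\
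$\alpha\geq1$ & $(\log n)/\gamma$ & a leaf\\
\bottomrule
\end{tabular}
\caption{The four regimes, where $\gamma\delta_n$ is asymptotically the smallest expected degree. The constants for the first two rows are given in Equation~\eqref{Eq::Threshold}.}
\label{Tab::Preview}
\end{table}

Our main result makes this picture exact. For each $\alpha$, we give an explicit sequence $\delta_n^*(\alpha)$ such that the central limit theorem holds if $\delta_n\geq(1+\varepsilon)\delta_n^*(\alpha)$ and fails if $\delta_n\leq(1-\varepsilon)\delta_n^*(\alpha)$. The assumptions on the latent position distribution are exactly those of \citet{PH2026}, and the graph is neither trimmed nor regularized.

The earlier row-wise limit theorems known to us require at least logarithmic degrees. Following the work of \citet{Athreya2016} on dense graphs, \citet{TP2018} treat $\alpha\in\{0,1/2\}$ when $\delta_n/(\log n)^4\to\infty$, and \citet{Xie2024} reaches $\delta_n=\Omega(\log n)$ for $\alpha=0$. For general $\alpha$, \citet{Fan2025} cover a much broader class of models, with degrees exceeding $(\log n)^6$. The condition of \citet{PH2026} is the weakest we know of for the whole family.

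Two results on eigenvalues are closely related to the classical cases of our theorem. \citet{BBK2019} show that the informative adjacency eigenvalues of a block model separate from the others at the scale $(\log n/\log\log n)^{1/2}$, which is the order of $\delta_n^*(0)$. \citet{HKP2021} show that the symmetric Laplacian spectrum of the giant component of an Erd\H{o}s--R\'enyi graph concentrates once the expected degree exceeds $(1/2+\varepsilon)\log n$, in agreement with $\delta_n^*(1/2)$. These results do not address row-wise distributions or other values of $\alpha$. In particular, the obstruction in the second row of Table~\ref{Tab::Preview} governs neither classical case.

We make three contributions. First, we prove the central limit theorem down to $\delta_n^*(\alpha)$ for every $\alpha\geq0$. Second, we prove a matching converse, which rules out even consistency. Third, we show that $\alpha=1/4$ has the lowest threshold in every RDPG, and that unregularized spectral clustering with this choice is consistent at degrees of order $(\log n)^{1/3}$.

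Section~\ref{Sec::Embedding} defines the embedding, and Section~\ref{Sec::RDPG} states the model and the main theorem. Section~\ref{Sec::Block} evaluates the threshold under block models, Section~\ref{Sec::Compare} compares normalizations, and Section~\ref{Sec::Discussion} describes what remains open. The main theorem is proved in the appendix.

\section{\texorpdfstring{Degree-$\alpha$}{Degree-alpha} Laplacian Spectral Embeddings}
\label{Sec::Embedding}
Let $A=(a_{ij})$ be the adjacency matrix of a simple graph on $n$ nodes, with degrees $d_i=\sum_ja_{ij}$. Our graphs may have isolated nodes, so we set $D=\diag(d_1\vee1,\ldots,d_n\vee1)$ and
\[
    \hat L_\alpha=D^{-\alpha}AD^{-\alpha},\qquad\alpha\geq0.
\]
An isolated node has a zero row in $A$, so the positive value assigned to it in $D$ has no effect on $\hat L_\alpha$.

\begin{definition}[Degree-$\alpha$ Laplacian Spectral Embedding]
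\label{Def::Embedding}
Let $\hat\Lambda_\alpha$ be the diagonal matrix of the $r$ largest eigenvalues of $\hat L_\alpha$, and let the columns of $\hat U_\alpha\in\mathbb R^{n\times r}$ be corresponding orthonormal eigenvectors. The $r$-dimensional embedding is $\hat X_\alpha=\hat U_\alpha(\hat\Lambda_\alpha)_+^{1/2}$, where $(\cdot)_+$ is the positive part. If the $r$th and $(r+1)$st eigenvalues coincide, the required number of orthonormal vectors is drawn uniformly at random from their common eigenspace.
\end{definition}

This is the embedding of \citet{PH2026}, completed by conventions for cases that have vanishing probability under their assumptions.

\section{Random Dot Product Graphs}
\label{Sec::RDPG}
We use the RDPG of \citet{YS2007} with a sparsity factor. Let $F$ be a distribution on $\mathbb R^r$, with $r$ fixed. Let $\xi,\xi'\sim F$ be independent, and write $\mu=\E[\xi]$.

\begin{model}
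\label{Model::RDPG}
Let $\xi_1,\ldots,\xi_n$ be independent with distribution $F$, and let $\rho_n\in(0,1]$. Given the latent positions, the variables $a_{ij}$, $i<j$, are independent and Bernoulli with means $p_{ij}=\rho_n\ip{\xi_i}{\xi_j}$. The matrix $A$ is symmetric with zero diagonal.
\end{model}

Write $\delta_n=n\rho_n$, and let $t_i=\sum_{j\neq i}p_{ij}$ be the expected degree of node $i$. The population embedding $X_\alpha$ is the $n\times r$ matrix with rows $t_i^{-\alpha}\rho_n^{1/2}\xi_i^\top$, where a row with $t_i=0$ is set to zero. We denote the $i$th row of a matrix $N$ by $N_{i*}$.

\begin{condition}
\label{Cond::Standing}
The distribution $F$ and the sequence $\rho_n$ satisfy the following.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item $\ip xy\in[0,1]$ for all $x,y\in\Supp(F)$.
\item Either $\rho_n\equiv1$ or $\rho_n\to0$, and $\delta_n\to\infty$.
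\item $\gamma:=\min_{x\in\Supp(F)}\ip x\mu>0$.
\item $\Supp(F)$ is not contained in a proper linear subspace of $\mathbb R^r$.
\end{enumerate}
\end{condition}

\begin{remark}
This is Condition~1 of \citet{PH2026}, with $\delta_n/(\log n)^2\to\infty$ weakened to $\delta_n\to\infty$. Part \textup{(a)} places the support in the unit ball, so the minimum in \textup{(c)} is attained.
\end{remark}

The threshold depends on $F$ only through $\gamma$ and the smallest eigenvalue of a positive definite matrix,
\[
    \lambda_\alpha=\lambda_{\min}(\Upsilon_\alpha),\qquad\Upsilon_\alpha=\E\left[\frac{\xi\xi^\top}{\ip\xi\mu^{2\alpha}}\right].
\]
It is given by
\begin{equation}
\label{Eq::Threshold}
\delta_n^*(\alpha)=
\begin{cases}
(\lambda_\alpha\gamma^\alpha)^{-\frac1{1-\alpha}}\left(\dfrac{2(1-\alpha)\log n}{\log\log n}\right)^{\frac{1-2\alpha}{2-2\alpha}}, & 0\leq\alpha<1/4,\\[1.2em]
\lambda_\alpha^{-\frac{2}{3(1-2\alpha)}}\left(\dfrac{\log n}{\gamma}\right)^{1/3}, & 1/4\leq\alpha<1/2,\\[1.2em]
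\dfrac{\log n}{2\gamma}, & 1/2\leq\alpha<1,\\[1em]
\dfrac{\log n}{\gamma}, & \alpha\geq1.
\end{cases}
\end{equation}
The limiting covariance is the one found by \citet{PH2026}. With $\rho_\infty=\lim\rho_n\in\{0,1\}$, it is
\[
    \Sigma_\alpha(x)=\frac{\Upsilon_\alpha^{-1}\Gamma_\alpha(x)\Upsilon_\alpha^{-1}}{\ip x\mu^{2\alpha}},\qquad
    \Gamma_\alpha(x)=\E\left[\ip x{\xi'}\bigl(1-\rho_\infty\ip x{\xi'}\bigr)\,\phi(x,\xi')\phi(x,\xi')^\top\right],
\]
where $\phi(x,y)=y/\ip y\mu^{2\alpha}-\alpha\Upsilon_\alpha x/\ip x\mu$.

\begin{theorem}
\label{Thm::Main}
Let $\alpha\geq0$ be fixed, and consider Model~\ref{Model::RDPG} under Condition~\ref{Cond::Standing}.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item Suppose that $\liminf\delta_n/\delta_n^*(\alpha)>1$. Then there are orthogonal matrices $Q_n$ such that $\|\hat X_\alpha Q_n-X_\alpha\|_F=O_P(\delta_n^{-\alpha})$ and, for every fixed $i$, conditional on $\xi_i$,
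\begin{equation}
\label{Eq::CLT}
    n^{\alpha+1/2}\rho_n^\alpha\bigl(\hat X_\alpha Q_n-X_\alpha\bigr)_{i*}^\top\overset d\longrightarrow N\bigl(0,\Sigma_\alpha(\xi_i)\bigr).
\end{equation}
\item Suppose that $\limsup\delta_n/\delta_n^*(\alpha)<1$. Then there is a constant $c_0>0$ such that, with probability tending to one, every orthogonal matrix $Q$ satisfies
\begin{equation}
\label{Eq::Failure}
    \#\left\{i:n^{\alpha+1/2}\rho_n^\alpha\bigl\|\bigl(\hat X_\alpha Q-X_\alpha\bigr)_{i*}\bigr\|>c_0\delta_n^{1/2}\right\}>c_0n.
\end{equation}
Moreover, for every sequence of possibly random orthogonal matrices $Q_n$, there is a fixed $i$ for which the left-hand side of Equation~\eqref{Eq::CLT} is not tight.
\end{enumerate}
\end{theorem}

\begin{remark}
As in \citet{PH2026}, conditional convergence means that the conditional laws converge weakly in probability. The proof of Equation~\eqref{Eq::Failure} uses the random tie-breaking rule only when $\alpha=1/2$ and $\lambda_{1/2}=1$. In that case, the informative eigenvalues are tied with a diverging number of uninformative ones. In every other case, Equation~\eqref{Eq::Failure} holds however ties are broken.
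\end{remark}

\paragraph{Interpretation}
After the scaling in Equation~\eqref{Eq::CLT}, the rows of $X_\alpha$ have length of order $\delta_n^{1/2}$. The errors in Equation~\eqref{Eq::Failure} are therefore as large as the quantities being estimated. Thus, consistency and asymptotic normality have the same threshold.

To see where Equation~\eqref{Eq::Threshold} comes from, note that the weakest informative eigenvalue of $\hat L_\alpha$ is about $\lambda_\alpha\delta_n^{1-2\alpha}$. It competes with stars: a node with $k$ neighbors, each of degree $\ell$, supports an eigenvalue of at least $k^{1/2-\alpha}\ell^{-\alpha}$. When $\alpha<1/2$, a star can win in two ways. With neighbors of ordinary degree, it needs $k$ of order $\delta_n^{(2-2\alpha)/(1-2\alpha)}$, and minus its log-probability is of order $k\log\delta_n$. With leaves as neighbors, it needs only $k$ of order $\delta_n^2$, but each leaf costs a factor of about $e^{-\gamma\delta_n}$, so minus its log-probability is of order $\delta_n^3$. The two exponents cross at $\alpha=1/4$, and the threshold is reached when the more likely star has probability about $1/n$. When $\alpha\geq1/2$, the informative eigenvalues no longer diverge, and $k=1$ suffices.

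\paragraph{Proof Sketch}
Near the threshold, the degrees do not concentrate uniformly, and the noise can have the same order as the signal in spectral norm. Rescale so that the observed matrix is $M=YY^\top+E$, where $Y$ is the rescaled population embedding. We show that
\[
    H=Y+EY(Y^\top Y)^{-1}
\]
spans an almost invariant subspace of $M$, with residual $O_P(\delta_n^{-3/4})$. The reason is that the large part of $E$ is confined to few nodes, on which $EY$ has little mass. The residual is of smaller order than the fluctuation $H-Y$. Hence any constant spectral gap identifies the sample embedding with $H$, whose rows are asymptotically sums of independent vectors.

The main work is to obtain this gap all the way down to $\delta_n^*(\alpha)$. When $0<\alpha<1/2$, high and low degrees reinforce each other and must be controlled jointly. We reduce the irregular part of $M$ to disjoint weighted stars, and bound each star by counting its low-degree neighbors separately from the rest. For the converse, a second-moment argument produces many stars whose eigenvalues exceed the weakest signal. The corresponding signal direction is then missing from the embedding.

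\section{Spectral Embeddings Under Block Models}
\label{Sec::Block}
Consider the degree-corrected stochastic block model (DCSBM) of \citet{KN2011} with $K$ communities and a positive definite block matrix $B\in[0,1]^{K\times K}$. Write $B_{k\ell}=\ip{\nu_k}{\nu_\ell}$ with $\nu_k\in\mathbb R^K$, so that $r=K$ and $\xi=\Theta\nu_Z$. Here $\Prob(Z=k)=\pi_k>0$, and $\Theta\in(0,1]$ is independent of $Z$ with $\theta_{\min}:=\min\Supp(\Theta)>0$. Let $z_i$ be the community of node $i$.

\subsection{Thresholds Under the DCSBM}
Put $\gamma_k=\E[\Theta]\sum_\ell\pi_\ell B_{k\ell}$ and $\Omega_\alpha=\diag(\pi_1\gamma_1^{-2\alpha},\ldots,\pi_K\gamma_K^{-2\alpha})$.

\begin{corollary}
\label{Cor::DCSBM}
Under the DCSBM and Condition~\ref{Cond::Standing}\textup{(b)}, Theorem~\ref{Thm::Main} holds with
\[
    \gamma=\theta_{\min}\min_k\gamma_k,\qquad\lambda_\alpha=\E\bigl[\Theta^{2-2\alpha}\bigr]\,\lambda_{\min}\bigl(\Omega_\alpha^{1/2}B\Omega_\alpha^{1/2}\bigr).
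\]
\end{corollary}

\begin{proof}
We have $\ip\xi\mu=\Theta\gamma_Z$, which gives $\gamma$. Let $V$ be the invertible matrix with rows $\nu_k^\top$. Then $\Upsilon_\alpha=\E[\Theta^{2-2\alpha}]V^\top\Omega_\alpha V$, and $V^\top\Omega_\alpha V$ has the same eigenvalues as $\Omega_\alpha^{1/2}VV^\top\Omega_\alpha^{1/2}$.
\end{proof}

\subsection{A Symmetric Two-Community Example}
Take $\Theta\equiv1$, $\pi_1=\pi_2=1/2$, $B_{11}=B_{22}=p$ and $B_{12}=q$, where $p>q>0$. Let $\kappa=(p-q)/(p+q)$. Corollary~\ref{Cor::DCSBM} gives $\gamma=(p+q)/2$ and $\lambda_\alpha=\kappa\gamma^{1-2\alpha}$. For $\alpha=0$, $1/4$, $1/2$ and $1$, the critical expected degree $\gamma\delta_n^*(\alpha)$ is therefore
\[
    \frac1\kappa\sqrt{\frac{2\log n}{\log\log n}},\qquad\frac{(\log n)^{1/3}}{\kappa^{4/3}},\qquad\frac{\log n}2,\qquad\text{and}\qquad\log n,
\]
respectively. If the expected degree is $(\log n)^{2/5}$, for instance, the central limit theorem holds exactly when $1/6\leq\alpha<1/2$. The adjacency and symmetric Laplacian embeddings of such a graph are both inconsistent.

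\section{Comparing Degree Normalizations for Community Detection}
\label{Sec::Compare}
\citet{PH2026} compare normalizations through the overlap of the limiting Gaussian distributions, and find that the preferred $\alpha$ varies with the model. A comparison through the range of validity of these limits has an answer that does not depend on the model.

\begin{corollary}
\label{Cor::Quarter}
For every $F$ satisfying Condition~\ref{Cond::Standing}, the map $\alpha\mapsto\delta_n^*(\alpha)$ is nondecreasing on $[1/4,1/2)$, and $\delta_n^*(\alpha)/\delta_n^*(1/4)\to\infty$ for every $\alpha\notin[1/4,1/2)$.
\end{corollary}

\begin{proof}
The second claim follows from Equation~\eqref{Eq::Threshold}, since $(1-2\alpha)/(2-2\alpha)>1/3$ for $\alpha<1/4$. For the first, let $v$ be a unit vector and put $f(x)=\ip vx/\ip x\mu$. Because $\ip\xi{\xi'}\geq0$,
\[
    \norm{\Upsilon_{1/2}v}^2=\E\bigl[f(\xi)f(\xi')\ip\xi{\xi'}\bigr]\leq\E\bigl[f(\xi)^2\ip\xi{\xi'}\bigr]=v^\top\Upsilon_{1/2}v.
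\]
Thus the eigenvalues of $\Upsilon_{1/2}$ are at most one, and the measure $dF_v(x)=\ip vx^2\ip x\mu^{-1}dF(x)$ has total mass at most one. With $\beta=1-2\alpha>0$,
\[
    \bigl(v^\top\Upsilon_\alpha v\bigr)^{1/\beta}=\left(\int\ip x\mu^\beta\,dF_v(x)\right)^{1/\beta},
\]
which is nondecreasing in $\beta$ by H\"older's inequality. Minimizing over $v$ shows that $\lambda_\alpha^{1/(1-2\alpha)}$ is nonincreasing in $\alpha$.
\end{proof}

The theorem also gives a guarantee for row-normalized spectral clustering. This procedure scales the nonzero rows of $\hat X_\alpha$ to unit length and returns a global minimizer of the $k$-means objective with $K$ centers. The deduction is standard; compare \citet{LR2015}.

\begin{corollary}
\label{Cor::Clustering}
In the setting of Corollary~\ref{Cor::DCSBM}, suppose that $\liminf\delta_n/\delta_n^*(\alpha)>1$. Up to a permutation of the labels, row-normalized spectral clustering misclassifies a fraction $O_P(1/\delta_n)$ of the nodes.
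\end{corollary}

\begin{proof}
Let $\tilde x_i$ be the $i$th normalized row of $\hat X_\alpha Q_n$, and let $\tilde c_i$ be the center assigned to it. The vectors $u_k=\nu_k/\norm{\nu_k}$ are distinct. With probability tending to one, every row $(X_\alpha)_{i*}$ has direction $u_{z_i}$ and length at least a constant times $\rho_n^{1/2}\delta_n^{-\alpha}$. Since
\[
    \norm{\tilde x_i-u_{z_i}}\leq2\bigl\|(\hat X_\alpha Q_n-X_\alpha)_{i*}\bigr\|\big/\norm{(X_\alpha)_{i*}},
\]
Theorem~\ref{Thm::Main}(a) gives $\sum_i\norm{\tilde x_i-u_{z_i}}^2=O_P(n/\delta_n)$. By optimality of the centers, $\sum_i\norm{\tilde c_i-u_{z_i}}^2$ is at most four times this sum. Fix disjoint balls around $u_1,\ldots,u_K$. For all but $O_P(n/\delta_n)$ nodes, $\tilde c_i$ lies in the ball around $u_{z_i}$. Each community has order $n$ nodes, so each ball contains exactly one of the $K$ centers, and all of these nodes are correctly classified.
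\end{proof}

\section{Discussion}
\label{Sec::Discussion}
We have located the sparsity threshold of the row-wise central limit theorem for every degree-$\alpha$ Laplacian. Every normalization strictly between the adjacency matrix and the symmetric Laplacian tolerates sparser graphs than either endpoint. It damps nodes of high degree while keeping the informative eigenvalues far above those of small components.

Several questions remain. Theorem~\ref{Thm::Main} does not describe the critical window $\delta_n/\delta_n^*(\alpha)\to1$. It also keeps $\alpha$ fixed, and so does not resolve the jumps of the threshold. The comparison in Corollary~\ref{Cor::Quarter} is asymptotic, and at moderate $n$ the constants may matter more than the powers of $\log n$. Finally, we have not treated regularized degrees or indefinite kernels. In an indefinite model, two nodes of the smallest expected degree may be unable to share an edge, so we expect the constants for $\alpha\geq1/2$ to change.

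\appendix
\section{Proof of Theorem~\ref{Thm::Main}}
Section~\ref{Sec::Notation} fixes notation, and Section~\ref{Sec::Helper} proves estimates that need only $\delta_n\to\infty$. Above the threshold, Section~\ref{Sec::Gap} establishes a spectral gap and Section~\ref{Sec::Expansion} expands the embedding. Below the threshold, Section~\ref{Sec::Stars} constructs uninformative eigenvalues. Section~\ref{Sec::Final} completes the proof.

\subsection{Notation and Preliminaries}
\label{Sec::Notation}
We write $\norm N$, $\norm N_F$ and $\norm N_{2\to\infty}=\max_i\norm{N_{i*}}$ for the spectral, Frobenius and two-to-infinity norms. We abbreviate $\delta=\delta_n$, $\rho=\rho_n$ and $\lambda=\lambda_\alpha$, and set $\beta=1-2\alpha$. Table~\ref{Tab::Notation} lists the remaining notation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
\textbf{Quantity} & \textbf{Definition} & \textbf{Description}\\
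\midrule
$w_i,\ \hat w_i$ & $(t_i/\delta)^{-\alpha},\quad((d_i\vee1)/\delta)^{-\alpha}$ & Degree weights\\
$M$ & $\delta^{-\beta}\hat L_\alpha$ & Entries $\delta^{-1}\hat w_ia_{ij}\hat w_j$\\
$\hat U,\ \hat\Lambda$ & $\hat U_\alpha,\quad\delta^{-\beta}\hat\Lambda_\alpha$ & Leading $r$ eigenpairs of $M$\\
$\hat Y$ & $\delta^{-\beta/2}\hat X_\alpha$ & Equal to $\hat U\hat\Lambda_+^{1/2}$\\
$Y$ & $\delta^{-\beta/2}X_\alpha$ & Rows $n^{-1/2}w_i\xi_i^\top$\\
$G,\ E$ & $Y^\top Y,\quad M-YY^\top$ & Gram matrix and noise\\
$S$ & $\{i:|d_i-t_i|>\delta^{3/4}\}$ & Nodes of atypical degree\\
$S^+$ & $S\cup\{j:a_{ij}=1\text{ for some }i\in S\}$ & $S$ and its neighbors\\
$M_S$ & $(M_S)_{ij}=M_{ij}\mathbf 1\{i\in S\text{ or }j\in S\}$ & Irregular part of $M$\\
\bottomrule
\end{tabular}
\caption{Notation for the proof.}
\label{Tab::Notation}
\end{table}

In this notation,
\begin{equation}
\label{Eq::Rescale}
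    n^{\alpha+1/2}\rho^\alpha(\hat X_\alpha Q-X_\alpha)=\sqrt{n\delta}\,(\hat YQ-Y).
\end{equation}

We may take the latent positions for all $n$ from one infinite independent sequence. Almost surely, this sequence lies in $\Supp(F)$ and its empirical distributions converge weakly to $F$. For any such sequence, $\norm{\xi_i}\leq1$, $p_{ij}\leq\rho$, and
\begin{equation}
\label{Eq::Population}
    \max_{i\leq n}\bigl|t_i/\delta-\ip{\xi_i}\mu\bigr|\to0,\qquad(\gamma-o(1))\delta\leq t_i\leq\delta,\qquad1\leq w_i\leq C,\qquad G\to\Upsilon_\alpha.
\end{equation}
Except in the two exchangeability arguments of Section~\ref{Sec::Final}, we condition on such a sequence. Inequalities are asserted for large $n$, and ``with high probability'' means with probability tending to one. The positive constants $c$ and $C$ may change between occurrences, but depend neither on $n$ nor on the latent sequence. By bounded convergence, our high-probability, $o_P$ and $O_P$ statements also hold unconditionally.

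It is convenient to invert the threshold. For $x\geq1$, let
\[
\Phi(x)=\begin{cases}
\beta^{-1}b_*\,x^{1+1/\beta}\log x, & 0\leq\alpha<1/4,\quad\text{where }b_*=(\lambda^2\gamma^{2\alpha})^{1/\beta},\\
\gamma\lambda^{2/\beta}x^3, & 1/4\leq\alpha<1/2,\\
2\gamma x, & 1/2\leq\alpha<1,\\
\gamma x, & \alpha\geq1.
\end{cases}
\]
Then $\Phi(\delta_n^*(\alpha))=(1+o(1))\log n$. In the first case, this follows from
\[
    b_*\,\delta_n^*(\alpha)^{1+1/\beta}=\frac{(1+\beta)\log n}{\log\log n},\qquad\log\delta_n^*(\alpha)\sim\frac\beta{1+\beta}\log\log n.
\]
Since $\Phi(x)/x$ is nondecreasing, the hypotheses of parts (a) and (b) of the theorem imply, respectively, that for some $\varepsilon\in(0,1)$,
\begin{align}
    \Phi(\delta)&\geq(1+\varepsilon)\log n,\label{Eq::Above}\\
    \Phi(\delta)&\leq(1-\varepsilon)\log n.\label{Eq::Below}
\end{align}
Note that $2\leq1+1/\beta<3$ when $\alpha<1/4$, whereas $1+1/\beta\geq3$ when $1/4\leq\alpha<1/2$.

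\subsection{Helper Lemmas}
\label{Sec::Helper}
\subsubsection{Concentration Bounds}
For deterministic, uniformly bounded vectors $v_j$ and each fixed $q\geq1$, Bernstein's inequality gives
\begin{equation}
\label{Eq::Bernstein}
    \Bigl\|\sum_{j\neq i}(a_{ij}-p_{ij})v_j\Bigr\|_{L^q}\leq C_q\delta^{1/2},\qquad\Prob(i\in S)\leq2e^{-c\sqrt\delta}.
\end{equation}
Both bounds remain valid conditional on any one of the $a_{ij}$, since a single summand is bounded. The Chernoff bound for the upper tail gives
\begin{equation}
\label{Eq::Upper}
    \Prob(d_i\geq k)\leq(e\delta/k)^k,\qquad k\geq\delta.
\end{equation}
If $\mathsf S$ is a sum of independent Bernoulli variables with mean at least $(\gamma-o(1))\delta$, and $u\in(0,\gamma)$ is fixed, the Chernoff bound for the lower tail gives
\begin{equation}
\label{Eq::Lower}
    \Prob(\mathsf S\leq u\delta)\leq e^{-(I(u)-o(1))\delta},\qquad I(u)=\gamma-u+u\log(u/\gamma).
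\end{equation}
Here $I(u)>0$, and $I(u)\to\gamma$ as $u\downarrow0$. The only result we use beyond textbook tools is the following special case of \citet[Theorem~2.1]{LLV2017}.

\begin{lemma}[Le, Levina and Vershynin]
\label{Lm::LLV}
Let $A$ be the adjacency matrix of a graph on $n$ nodes with independent edges, and let $d=n\max_{i,j}\E[a_{ij}]$. There is an absolute constant $C$ such that the following holds with probability at least $1-1/n$. For every set of at most $10n/d$ nodes, the matrix $A'$ obtained by deleting all edges incident to that set satisfies $\norm{A'-\E A}\leq C(\sqrt d+\sqrt{d'})$, where $d'$ is the maximum degree of $A'$.
\end{lemma}

\subsubsection{Linearization of the Noise}
Let $\Psi$ be the $n\times r$ matrix with rows $\zeta_i^\top$, where
\[
    \zeta_i=\frac1{\sqrt\delta}\sum_{j\neq i}(a_{ij}-p_{ij})\phi_{ij},\qquad\phi_{ij}=w_i\left(w_j^2\xi_j-\frac{\alpha G\xi_i}{t_i/\delta}\right).
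\]
The vectors $\phi_{ij}$ are deterministic and uniformly bounded. This is the leading term identified by \citet{PH2026}. We control the remainder through moments, which avoids uniform concentration of the degrees.

\begin{lemma}
\label{Lm::Linear}
Under Condition~\ref{Cond::Standing}, $\max_i\E\norm{\zeta_i}^4\leq C$ and
\[
    \bigl\|EY-(n\delta)^{-1/2}\Psi\bigr\|_F=O_P(\delta^{-1}),\qquad\norm{EY}_F=O_P(\delta^{-1/2}),\qquad\bigl\|Y^\top EY\bigr\|_F=O_P(\delta^{-1}).
\]
\end{lemma}

\begin{proof}
The moment bound follows from Equation~\eqref{Eq::Bernstein}. Define $R_j$ by
\[
    \hat w_j-w_j=-\alpha w_j(d_j-t_j)/t_j+R_j.
\]
If $d_j\geq t_j/2$, Taylor's theorem gives $|R_j|\leq C(d_j-t_j)^2/\delta^2$. Otherwise $j\in S$ and $|R_j|\leq\delta^\alpha+C$. By Equation~\eqref{Eq::Bernstein},
\begin{equation}
\label{Eq::Taylor}
    \norm{R_j}_{L^q}\leq C_q\delta^{-1},\qquad\norm{\hat w_j-w_j}_{L^q}\leq C_q\delta^{-1/2}.
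\end{equation}
For $j\neq i$, these bounds also hold conditional on the row $A_{i*}$, which fixes only one summand of $d_j$.

Fix $i$, and set
\[
    g_i=\frac1\delta\sum_{j\neq i}(a_{ij}-p_{ij})w_j^2\xi_j,\qquad h_i=\frac1\delta\sum_{j\neq i}a_{ij}(\hat w_j-w_j)w_j\xi_j,\qquad e_i=\frac{\norm{\xi_i}^2}{n}w_i^2\xi_i.
\]
Since $G\xi_i=\delta^{-1}\sum_{j\neq i}p_{ij}w_j^2\xi_j+e_i$, we have
\begin{align}
    \sqrt n\,(EY)_{i*}^\top&=\hat w_i(G\xi_i+g_i+h_i-e_i)-w_iG\xi_i\nonumber\\
    &=\delta^{-1/2}\zeta_i+R_iG\xi_i+(\hat w_i-w_i)g_i-\hat w_ie_i+\hat w_ih_i.\label{Eq::RowSplit}
\end{align}
By Equations~\eqref{Eq::Bernstein} and~\eqref{Eq::Taylor} and the Cauchy--Schwarz inequality, the second, third and fourth terms are $O(\delta^{-1})$ in $L^2$.

For the last term, condition on $A_{i*}$ and put $v_j=\alpha a_{ij}w_j^2\xi_j/t_j$, so that $\norm{v_j}\leq Ca_{ij}/\delta$. Then
\[
    \delta h_i=\sum_{j\neq i}a_{ij}R_jw_j\xi_j-\sum_{j\neq i}(a_{ij}-p_{ij})v_j-\sum_{\substack{j<k\\ j,k\neq i}}(a_{jk}-p_{jk})(v_j+v_k).
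\]
The first two sums have conditional $L^2$ norm at most $Cd_i/\delta$. The third has independent centered summands, so its conditional second moment is at most $2\sum_jt_j\norm{v_j}^2\leq Cd_i/\delta$. As $\hat w_i$ is determined by $A_{i*}$,
\[
    \E\norm{\hat w_ih_i}^2\leq C\delta^{-2}\,\E\bigl[\hat w_i^2(1+d_i/\delta)^2\bigr]\leq C\delta^{-2}.
\]
These bounds are uniform in $i$. Summing the second moments of the remainders in Equation~\eqref{Eq::RowSplit} proves the first estimate. The second follows because $\E\norm\Psi_F^2\leq Cn$. Finally,
\[
    Y^\top\Psi=\frac1{\sqrt{n\delta}}\sum_{i<j}(a_{ij}-p_{ij})\bigl(w_i\xi_i\phi_{ij}^\top+w_j\xi_j\phi_{ji}^\top\bigr)
\]
satisfies $\E\|Y^\top\Psi\|_F^2\leq C$. Since $(n\delta)^{-1/2}\leq\delta^{-1}$, the third estimate follows from the first.
\end{proof}

\subsubsection{Nodes of Atypical Degree}
\begin{lemma}
\label{Lm::Regular}
Under Condition~\ref{Cond::Standing}, $|S^+|\leq n/\delta^3$ with high probability, and $\norm{E-M_S}=O_P(\delta^{-1/4})$.
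\end{lemma}

\begin{proof}
By Equation~\eqref{Eq::Bernstein} and the Cauchy--Schwarz inequality,
\[
    \E|S^+|\leq\sum_i\E\bigl[(1+d_i)\mathbf 1\{i\in S\}\bigr]\leq Cn\delta e^{-c\sqrt\delta},
\]
and Markov's inequality gives the first claim. Let $A'$ be obtained by deleting the edges incident to $S$. Its degrees are at most $2\delta$. The matrix $P=(\rho\ip{\xi_i}{\xi_j})_{i,j}$ satisfies $\norm{P-\E A}\leq1$, so Lemma~\ref{Lm::LLV} gives $\norm{A'-P}\leq C\sqrt\delta$ with high probability.

Let $\tilde W=\diag(\hat w_i\mathbf 1\{i\notin S\})$, which has bounded entries, and let $\tilde Y$ have rows $n^{-1/2}\tilde W_{ii}\xi_i^\top$. Then $M-M_S=\delta^{-1}\tilde WA'\tilde W$ and $\tilde Y\tilde Y^\top=\delta^{-1}\tilde WP\tilde W$. These matrices differ by $O_P(\delta^{-1/2})$ in spectral norm. Moreover, $|\hat w_i-w_i|\leq C\delta^{-1/4}$ for $i\notin S$, and so $\|\tilde Y-Y\|_F\leq C\delta^{-1/4}+C(|S|/n)^{1/2}$. The second claim follows.
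\end{proof}

The next lemma is a weighted form of the known bound on the spectral radius of a graph that has an orientation with small out-degrees; see \citet{Hayes2006}.

\begin{lemma}
\label{Lm::Orient}
Under Condition~\ref{Cond::Standing}, the following holds with high probability. Every symmetric matrix $N$ whose nonzero entries lie on edges of the graph with both endpoints in $S^+$ satisfies $\norm N\leq4\norm N_{2\to\infty}$.
\end{lemma}

\begin{proof}
For $s\leq n/\delta^3$, the probability that some $s$ nodes span at least $2s$ edges is at most
\[
    \binom ns\binom{\binom s2}{2s}\rho^{2s}\leq\left[\frac{en}s\left(\frac{es\rho}4\right)^2\right]^s\leq\left(\frac2\delta\right)^s.
\]
The sum over $s\geq1$ tends to zero. By Lemma~\ref{Lm::Regular}, with high probability every nonempty subset of $S^+$ therefore contains a node with at most three neighbors in that subset. Removing such nodes one at a time orients the edges within $S^+$ so that all out-degrees are at most three. Write $N=N'+N'^\top$, where $N'_{ij}=N_{ij}\mathbf 1\{j\to i\}$. For every vector $x$,
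\[
    \norm{N'x}^2\leq\sum_i\norm{N_{i*}}^2\sum_{j:\,j\to i}x_j^2\leq3\norm N_{2\to\infty}^2\norm x^2.
\]
Hence $\norm N\leq2\sqrt3\norm N_{2\to\infty}$.
\end{proof}

\subsection{The Spectral Gap Above the Threshold}
\label{Sec::Gap}
On an edge of the graph, $M_{ij}^2=\delta^{-2\beta}(d_id_j)^{-2\alpha}$. Suppose that $\alpha<1/2$, and let $J$ be a set of neighbors of $i$, all of degree at least $\ell>0$. Since $d_i\geq|J|$,
\begin{equation}
\label{Eq::PartialRow}
    \sum_{j\in J}M_{ij}^2\leq\ell^{-2\alpha}\left(\frac{|J|}{\delta^2}\right)^\beta.
\end{equation}
This always applies with $\ell=1$.

\begin{lemma}
\label{Lm::Rows}
Assume Condition~\ref{Cond::Standing}, Equation~\eqref{Eq::Above}, and $\delta\leq(\log n)^3$. If $\alpha<1/2$, then $\norm M_{2\to\infty}\leq\lambda-c$ with high probability. If $\alpha\geq1/2$, then $\norm M_{2\to\infty}=o_P(1)$.
\end{lemma}

\begin{proof}
Fix $u\in(0,\gamma)$, to be chosen below, and call a node \emph{low} if its degree is at most $u\delta$. We first show that, with high probability,
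\begin{equation}
\label{Eq::LowCount}
    \text{every node has at most }m_u:=\frac{(1+\varepsilon/2)\log n}{I(u)\delta}\text{ low neighbors.}
\end{equation}
Let $m=\lceil m_u\rceil$, and fix a node $i$ and a set $J$ of $m$ other nodes. For each $j\in J$, count its neighbors outside $J\cup\{i\}$. These counts are independent of each other and of the edges from $i$ to $J$. Their means are at least $t_j-m\rho\geq(\gamma-o(1))\delta$. By Equation~\eqref{Eq::Lower}, the probability that some node has $m$ low neighbors is at most
\[
    n\,(n\rho)^me^{-m(I(u)-o(1))\delta}=n\,e^{-m(I(u)-o(1))\delta}\leq n^{-\varepsilon/2+o(1)}.
\]
This proves Equation~\eqref{Eq::LowCount}.

When $\alpha<1/2$, apply Equation~\eqref{Eq::PartialRow} with $\ell=1$ to the low neighbors of a node, and with $\ell=u\delta$ to the others. Writing $\Delta=\max_id_i$ and using $2\alpha+2\beta=1+\beta$, we obtain
\begin{equation}
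\label{Eq::TwoTerms}
    \norm M_{2\to\infty}^2\leq\left(\frac{(1+\varepsilon/2)\log n}{I(u)\delta^3}\right)^\beta+u^{-2\alpha}\left(\frac\Delta{\delta^{1+1/\beta}}\right)^\beta
\end{equation}
with high probability.

\smallskip
\noindent\emph{The case $0\leq\alpha<1/4$.}
Here $\log n\leq\Phi(\delta)=o(\delta^3)$, so the first term in Equation~\eqref{Eq::TwoTerms} tends to zero. Fix $b$ with $b_*/(1+\varepsilon)<b<b_*$. By Equations~\eqref{Eq::Upper} and~\eqref{Eq::Above},
\[
    \Prob\bigl(\Delta\geq b\delta^{1+1/\beta}\bigr)\leq n\exp\bigl\{-(1+o(1))(b/b_*)\Phi(\delta)\bigr\}\to0.
\]
The second term is thus at most $u^{-2\alpha}b^\beta$ with high probability. Since $\gamma^{-2\alpha}b_*^\beta=\lambda^2$, this constant is less than $\lambda^2$ if $u$ is close enough to $\gamma$.

\smallskip
\noindent\emph{The case $1/4\leq\alpha<1/2$.}
By Equation~\eqref{Eq::Above}, the first term in Equation~\eqref{Eq::TwoTerms} is at most
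\[
    \lambda^2\left(\frac{(1+\varepsilon/2)\gamma}{(1+\varepsilon)I(u)}\right)^\beta,
\]
which is less than $\lambda^2$ if $u$ is small enough. Since $\log n=O(\delta^3)$, Equation~\eqref{Eq::Upper} gives $\Prob(\Delta\geq b\delta^3)\leq n\exp(-b\delta^3\log\delta)\to0$ for every fixed $b>0$. As $1+1/\beta\geq3$, the second term is $o_P(1)$.

\smallskip
\noindent\emph{The case $1/2\leq\alpha<1$.}
Choose $u$ so small that $2I(u)\delta\geq(1+\varepsilon/2)\log n$. Then $m_u\leq2$. Applying Equation~\eqref{Eq::Lower} to the other neighbors of the two endpoints, the expected number of edges joining two low nodes is at most $n\delta e^{-2(I(u)-o(1))\delta}\to0$. Thus, with high probability, a node that has low neighbors has at most two and is not itself low. Every non-isolated node then satisfies
\[
    \norm{M_{i*}}^2\leq\delta^{4\alpha-2}(u\delta)^{-2\alpha}\bigl(2+d_i^{1-2\alpha}\bigr)\leq3u^{-2\alpha}\delta^{2\alpha-2}\to0.
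\]

\smallskip
\noindent\emph{The case $\alpha\geq1$.}
Choose $u$ so small that $I(u)\delta\geq(1+\varepsilon/2)\log n$. By Equation~\eqref{Eq::Lower}, with high probability no node is low, and then $\norm{M_{i*}}^2\leq\delta^{4\alpha-2}(u\delta)^{1-4\alpha}=u^{1-4\alpha}/\delta$ for all $i$.
\end{proof}

For $\alpha<1/2$, the factor four in Lemma~\ref{Lm::Orient} would lose the sharp constant. We avoid it by extracting disjoint stars, as \citet{KS2003} and \citet{BBK2019} do for the adjacency matrix.

\begin{proposition}
\label{Prop::Gap}
Under Condition~\ref{Cond::Standing} and Equation~\eqref{Eq::Above}, $\norm{M_S}\leq\lambda-c$ with high probability.
\end{proposition}

\begin{proof}
Along the values of $n$ with $\delta>(\log n)^3$, Equation~\eqref{Eq::Bernstein} shows that $S$ is empty with high probability. We may therefore assume that $\delta\leq(\log n)^3$. For $\alpha\geq1/2$, Lemmas~\ref{Lm::Orient} and~\ref{Lm::Rows} give $\norm{M_S}=o_P(1)$.

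Let $\alpha<1/2$, so that $\log n\leq C\delta^3$. Put $k=\delta^{7/4}$ and $m=\lceil\delta^{3/2}\rceil$, and call a node a \emph{hub} if its degree is at least $k$. We claim that, with high probability,
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item no two nodes have three common neighbors;
\item no node has $m$ other hubs within distance two.
\end{enumerate}
The probability that (i) fails is at most $n^5\rho^6=\delta^6/n\to0$. If (ii) fails, the graph contains a tree on $s\leq2m+1$ nodes, $m$ of which have at least $k-2m\geq k/2$ neighbors outside the tree. For a given tree and $m$ given nodes in it, these $m$ events are independent of each other and of the edges of the tree. By Equation~\eqref{Eq::Upper}, each has probability at most $(2e\delta/k)^{k/2}\leq e^{-k}$. There are $\binom nss^{s-2}\leq(en)^s$ trees on $s$ nodes and at most $2^s$ choices of the $m$ nodes. Thus (ii) fails with probability at most
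\[
    \sum_{s\leq2m+1}(2en)^s\rho^{s-1}e^{-mk}\leq n(2m+1)(2e\delta)^{2m+1}e^{-mk}.
\]
This tends to zero, because $k/\log\delta\to\infty$ and $mk/\log n\geq c\delta^{1/4}\to\infty$.

Write $M_S=N_1+N_2$, where $N_1$ retains the entries on edges that join a hub to a non-hub having no other hub as a neighbor. These edges form node-disjoint stars. The spectral norm of a weighted star is the Euclidean norm of the row of its center, so $\norm{N_1}\leq\norm M_{2\to\infty}$.

Now consider $N_2$. The row of a non-hub has fewer than $k$ nonzero entries. If $i$ is a hub and $(N_2)_{ij}\neq0$, then $j$ is a hub or a common neighbor of $i$ and another hub. By (i) and (ii), there are at most $3m\leq k$ such nodes $j$. Lemma~\ref{Lm::Orient} and Equation~\eqref{Eq::PartialRow} therefore give
\[
    \norm{N_2}\leq4(k/\delta^2)^{\beta/2}=4\delta^{-\beta/8}\to0.
\]
Lemma~\ref{Lm::Rows} completes the proof.
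\end{proof}

\subsection{Derivation of the Spectral Expansion}
\label{Sec::Expansion}
Following \citet{AFWZ2020}, we compare the embedding with one step of the power method started at the population embedding. Let
\[
    H=MYG^{-1}=Y+EYG^{-1},\qquad\omega=\bigl\|Y^\top EY\bigr\|_F+\bigl\|E^2Y\bigr\|_F.
\]
The following lemma is deterministic and does not require $\norm E$ to be small. We write $\lambda_j(M)$ for the $j$th largest eigenvalue of $M$.

\begin{lemma}
\label{Lm::Perturb}
Suppose that $\norm G\leq C$ and $\norm E\leq\lambda_{\min}(G)-c$. If $\omega$ is sufficiently small, then $\lambda_r(M)>\max\{\lambda_{r+1}(M),0\}$, the matrix $\hat Y^\top H$ is invertible, and $\|\hat YQ-H\|_F=O(\omega)$ for some orthogonal $Q$. The required smallness and the implied constant depend only on $c$, $C$ and $r$.
\end{lemma}

\begin{proof}
All error terms are in Frobenius norm. Since $MY=HG$,
\begin{equation}
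\label{Eq::Residual}
    MH-HG=MEYG^{-1}=\bigl(YY^\top EY+E^2Y\bigr)G^{-1}=O(\omega).
\end{equation}
In addition,
\[
    H^\top H=G+Y^\top EYG^{-1}+G^{-1}Y^\top EY+G^{-1}Y^\top E^2YG^{-1}=G+O(\omega).
\]
Complete the columns of $\hat U$ to an orthonormal eigenbasis $\hat u_1,\ldots,\hat u_n$ of $M$. For $j>r$, Weyl's inequality gives $\lambda_j(M)\leq\norm E\leq\lambda_{\min}(G)-c$. From $\hat u_j^\top H(\lambda_j(M)I_r-G)=\hat u_j^\top(MH-HG)$, we get $\|\hat u_j^\top H\|\leq c^{-1}\|\hat u_j^\top(MH-HG)\|$. Summing the squares over $j>r$ shows that
\[
    H=\hat UV+O(\omega),\qquad\text{where }V=\hat U^\top H.
\]
Hence $V^\top V=G+O(\omega)$. The matrix square root is Lipschitz on symmetric matrices with eigenvalues at least $c/2$, so the polar decomposition gives $V=QG^{1/2}+O(\omega)$ with $Q$ orthogonal.

Multiplying Equation~\eqref{Eq::Residual} by $\hat U^\top$ gives $\hat\Lambda V=VG+O(\omega)$. Since $\|\hat\Lambda\|\leq\norm M\leq2C$, it follows that $Q^\top\hat\Lambda Q=G+O(\omega)$. In particular, $\lambda_r(M)\geq\lambda_{\min}(G)-O(\omega)>\norm E$, which is the first claim. Taking square roots,
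\[
    \hat YQ=\hat UQ\,\bigl(Q^\top\hat\Lambda Q\bigr)^{1/2}=\hat UQG^{1/2}+O(\omega)=H+O(\omega).
\]
Finally, $Q^\top\hat Y^\top H=G+O(\omega)$ is invertible.
\end{proof}

Let $\mathcal E$ be the event that all $t_i$ are positive, $G$ and $\hat Y^\top H$ are invertible, and $\lambda_r(M)>\max\{\lambda_{r+1}(M),0\}$. On $\mathcal E$, let $Q_n$ be the orthogonal polar factor of $\hat Y^\top H$, which is the unique orthogonal minimizer of $\|\hat YQ-H\|_F$. Otherwise, let $Q_n=I_r$.

\begin{proposition}
\label{Prop::Expansion}
Under Condition~\ref{Cond::Standing} and Equation~\eqref{Eq::Above}, $\mathcal E$ holds with high probability, and
\[
    \bigl\|\hat YQ_n-Y-(n\delta)^{-1/2}\Psi G^{-1}\bigr\|_F=O_P(\delta^{-3/4}).
\]
\end{proposition}

\begin{proof}
By Equation~\eqref{Eq::Population}, Lemma~\ref{Lm::Regular} and Proposition~\ref{Prop::Gap}, $\norm E\leq\lambda_{\min}(G)-c$ with high probability. Let $\Pi$ be the coordinate projection onto $S^+$, so that $M_S=M_S\Pi$. By the Cauchy--Schwarz inequality and Lemmas~\ref{Lm::Linear} and~\ref{Lm::Regular},
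\[
    \norm{\Pi\Psi}_F^2\leq|S^+|^{1/2}\Bigl(\sum_i\norm{\zeta_i}^4\Bigr)^{1/2}=O_P(n\delta^{-3/2}).
\]
Lemma~\ref{Lm::Linear} then gives $\norm{\Pi EY}_F=O_P(\delta^{-1})$, and therefore
\[
    \bigl\|E^2Y\bigr\|_F\leq\norm{E-M_S}\norm{EY}_F+\norm{M_S}\norm{\Pi EY}_F=O_P(\delta^{-3/4}).
\]
Thus $\omega=O_P(\delta^{-3/4})$. We conclude by applying Lemma~\ref{Lm::Perturb} and replacing $EY$ in $H$ by $(n\delta)^{-1/2}\Psi$, using Lemma~\ref{Lm::Linear}.
\end{proof}

\subsection{Uninformative Eigenvalues Below the Threshold}
\label{Sec::Stars}
A \emph{$(k,\ell)$-star} consists of a node of degree exactly $k$ together with its neighbors, where the neighbors are pairwise non-adjacent and have degree at most $\ell$. Stars are \emph{separated} if they are node-disjoint and no edge joins two of them.

\begin{lemma}
\label{Lm::Stars}
Assume Condition~\ref{Cond::Standing} and $\delta=O(\log n)$. For each $\eta\in(0,1/8)$, there is a constant $C_\eta$ with the following property. Let $k=k_n$ be an integer with $1\leq k\leq\delta^3$, and let $(\ell,h)$ be one of the pairs
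\[
    \textup{(P1)}\ \bigl((1+3\eta)\gamma\delta,\ 0\bigr),\qquad\textup{(P2)}\ \bigl(1,\ (1+3\eta)\gamma\delta\bigr),\qquad\textup{(P3)}\ \bigl((1-\eta)\gamma\delta,\ 5\eta\gamma\delta\bigr).
\]
Define
\[
    \chi_n=(1+3\eta)\gamma\delta+kh+k\log(C_\eta k/\delta).
\]
If $\limsup\chi_n/\log n<1$, then the maximum number of separated $(k,\ell)$-stars tends to infinity in probability.
\end{lemma}

\begin{proof}
Choose $x_*\in\Supp(F)$ with $\ip{x_*}\mu=\gamma$; in particular, $x_*\neq0$. On a small open ball around $x_*$, we have $\ip x\mu\leq(1+\eta)\gamma$ and $\ip xy\geq c_1:=\norm{x_*}^2/2$. This ball has positive $F$-measure, so it contains the latent positions of at least $2c_2n$ nodes, for a constant $c_2>0$. These nodes satisfy $t_i\leq(1+2\eta)\gamma\delta$ and $p_{ij}\geq c_1\rho$. Among them, fix disjoint sets $\mathcal C$ and $\mathcal J$ of sizes $\lfloor n/\delta^2\rfloor$ and $\lceil c_2n\rceil$.

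For $\sigma=\{i\}\cup J$ with $i\in\mathcal C$, $J\subset\mathcal J$ and $|J|=k$, let $\mathcal A_\sigma$ be the event that
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item the set of neighbors of $i$ is $J$;
\item no node of $J$ has a neighbor in $(\mathcal C\cup J)\setminus\{i\}$;
\item each node of $J$ has at most $\ell-1$ neighbors outside $\mathcal C\cup J$.
\end{enumerate}
On $\mathcal A_\sigma$, the set $\sigma$ is a $(k,\ell)$-star. Let $\mathsf N=\sum_\sigma\mathbf 1\{\mathcal A_\sigma\}$.

\smallskip
\noindent\emph{First moment.}
Requirements (i), (ii) and the $k$ requirements in (iii) involve disjoint sets of pairs, so they are independent. Since $\rho\to0$, we have $1-p\geq e^{-(1+o(1))p}$ uniformly over $p\in[0,\rho]$. Thus (i) has probability at least $(c_1\rho)^ke^{-(1+3\eta)\gamma\delta}$, and (ii) has probability at least $(1-\rho)^{k(n/\delta^2+k)}\geq2^{-k}$.

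Each requirement in (iii) has probability at least $e^{-h}/2$. Indeed, the number of neighbors of $j\in J$ outside $\mathcal C\cup J$ has mean between $(\gamma-o(1))\delta$ and $(1+2\eta)\gamma\delta$. For (P1), the claim follows from Chebyshev's inequality. For (P2), the number is zero with probability at least $e^{-h}$. For (P3), select potential neighbors whose edge probabilities sum to a value in $[4\eta\gamma\delta,4\eta\gamma\delta+1]$. With probability at least $e^{-h}$, none of them is adjacent to $j$. The remaining count is independent and has mean at most $(1-2\eta)\gamma\delta$, so Chebyshev's inequality applies again.

There are at least $(c_2n/k)^k$ choices of $J$. With $C_\eta=4/(c_1c_2)$, we obtain
\[
    \E\mathsf N\geq\lfloor n/\delta^2\rfloor e^{-\chi_n}\to\infty.
\]

\smallskip
\noindent\emph{Second moment.}
By (i) and (ii), the events $\mathcal A_\sigma$ and $\mathcal A_{\sigma'}$ are incompatible if $\sigma\neq\sigma'$ share a node. Suppose that $\sigma$ and $\sigma'$ are disjoint, and let $\mathcal D$ be the event that no edge joins them. Then $\Prob(\mathcal D^c)\leq(k+1)^2\rho=o(1)$. Let $\tilde{\mathcal A}_\sigma$ and $\tilde{\mathcal A}_{\sigma'}$ be the events that $\mathcal A_\sigma$ and $\mathcal A_{\sigma'}$ hold after all edges between $\sigma$ and $\sigma'$ are deleted. The events $\tilde{\mathcal A}_\sigma$, $\tilde{\mathcal A}_{\sigma'}$ and $\mathcal D$ are independent, and
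\[
    \tilde{\mathcal A}_\sigma\cap\mathcal D\subset\mathcal A_\sigma\subset\tilde{\mathcal A}_\sigma,
\]
with the same inclusions for $\sigma'$. Hence, uniformly over disjoint pairs,
\[
    \Prob(\mathcal A_\sigma\cap\mathcal A_{\sigma'})\leq(1+o(1))\Prob(\mathcal A_\sigma)\Prob(\mathcal A_{\sigma'}),\qquad
    \Prob(\mathcal A_\sigma\cap\mathcal A_{\sigma'}\cap\mathcal D^c)\leq o(1)\,\Prob(\mathcal A_\sigma)\Prob(\mathcal A_{\sigma'}).
\]
The first bound and Chebyshev's inequality give $\mathsf N/\E\mathsf N\to1$ in probability. The second shows that the number $\mathsf N'$ of pairs of counted stars joined by an edge is $o_P(\mathsf N^2)$. By Tur\'an's theorem, there is a separated family of at least $\mathsf N^2/(\mathsf N+2\mathsf N')$ stars, and this number diverges in probability.
\end{proof}

Let $v$ be a unit eigenvector of $\Upsilon_\alpha$ with eigenvalue $\lambda$, and put $y=Yv$. By Equation~\eqref{Eq::Population}, $\norm y^2\to\lambda$ and $\max_i|y_i|\leq Cn^{-1/2}$.

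\begin{proposition}
\label{Prop::Lost}
Under Condition~\ref{Cond::Standing} and Equation~\eqref{Eq::Below}, $\|\hat Y^\top y\|=o_P(1)$.
\end{proposition}

\begin{proof}
Equation~\eqref{Eq::Below} implies $\delta=O(\log n)$. The principal submatrix of $M$ on a $(k,\ell)$-star has largest eigenvalue at least $s$, where
\[
    s^2=\delta^{-2\beta}k^\beta\ell^{-2\alpha}.
\]
On a union of $r$ separated stars, the principal submatrix is block diagonal. If such stars exist, Cauchy's interlacing theorem therefore gives $\lambda_r(M)\geq s$. We apply Lemma~\ref{Lm::Stars} with the following choices. In each case, Equation~\eqref{Eq::Below} gives $\limsup\chi_n/\log n<1$ once $\eta$ is small enough.

\smallskip
\noindent\emph{The case $0\leq\alpha<1/4$.}
Use (P1) and $k=\lceil b\delta^{1+1/\beta}\rceil$ with $b=(1+\varepsilon)b_*$. Then $\chi_n=(1+\varepsilon+o(1))\Phi(\delta)$, and $s^2\geq(1+\varepsilon)^\beta(1+3\eta)^{-2\alpha}\lambda^2$, which exceeds $\lambda^2$ for small $\eta$.

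\smallskip
\noindent\emph{The case $1/4\leq\alpha<1/2$.}
Use (P2) and $k=\lceil(1+\varepsilon)\lambda^{2/\beta}\delta^2\rceil$. Then $\chi_n=(1+\varepsilon)(1+3\eta+o(1))\Phi(\delta)$, and $s^2\geq(1+\varepsilon)^\beta\lambda^2$.

\smallskip
\noindent\emph{The case $1/2\leq\alpha<1$.}
Use (P2) and $k=1$, so that the stars are isolated edges. Then $\chi_n\leq(1+3\eta)\Phi(\delta)$ and $s=\delta^{2\alpha-1}$, which diverges if $\alpha>1/2$. If $\alpha=1/2$, then $s=1$, and $\lambda\leq1$ because $\mu^\top\Upsilon_{1/2}\mu=\norm\mu^2$.

\smallskip
\noindent\emph{The case $\alpha\geq1$.}
Use (P3) and $k=1$. Then $\chi_n\leq(1+8\eta)\Phi(\delta)$ and $s=\delta^{\alpha-1}((1-\eta)\gamma)^{-\alpha}$, which diverges if $\alpha>1$. If $\alpha=1$, then $\mu^\top\Upsilon_1\mu=1$ and $\norm\mu^2=\E\ip\xi\mu\geq\gamma$. Hence $\lambda\leq1/\gamma$ and $s\geq\lambda/(1-\eta)$.

\smallskip
Unless $\alpha=1/2$ and $\lambda=1$, we have shown that $\lambda_r(M)\geq\lambda+c$ with high probability. By Lemma~\ref{Lm::Linear} and Equation~\eqref{Eq::Population}, the vector $My-\lambda y=Y(G-\Upsilon_\alpha)v+EYv$ has norm $o_P(1)$. The result follows from
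\[
    \hat Y^\top y=\hat\Lambda^{1/2}(\hat\Lambda-\lambda I_r)^{-1}\hat U^\top(My-\lambda y),
\]
since $x^{1/2}/(x-\lambda)$ is bounded on $[\lambda+c,\infty)$.

In the remaining case, $M=\hat L_{1/2}$ has norm at most one, and each isolated edge contributes an eigenvalue equal to one. The multiplicity $\mathsf m$ of this eigenvalue therefore diverges in probability. When $\mathsf m>r$, Definition~\ref{Def::Embedding} makes $\hat Y=\hat U$ a uniformly random orthonormal $r$-frame in the eigenspace. Thus $\E[\|\hat Y^\top y\|^2\mid A]\leq r\norm y^2/\mathsf m=o_P(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm::Main}}
\label{Sec::Final}
\begin{proof}[Proof of part \textup{(a)}]
Proposition~\ref{Prop::Expansion} and $\norm\Psi_F=O_P(\sqrt n)$ give $\|\hat YQ_n-Y\|_F=O_P(\delta^{-1/2})$. By Equation~\eqref{Eq::Rescale}, this is the stated Frobenius bound.

To pass to a fixed row, we use the exchangeability argument of \citet[Proposition~1]{PH2026}. Let $\mathcal R=\sqrt{n\delta}(\hat YQ_n-Y)-\Psi G^{-1}$ on $\mathcal E$, and let $\mathcal R=0$ otherwise. The event $\mathcal E$ is invariant under relabeling of the nodes. On $\mathcal E$, the matrix $\hat YQ_n$ does not depend on the choice of eigenvectors, and relabeling permutes its rows. The rows of $\mathcal R$ are therefore exchangeable under the unconditional law. For every $\eta>0$,
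\[
    \Prob\bigl(\norm{\mathcal R_{i*}}>\eta\bigr)\leq\E\left[1\wedge\frac{\norm{\mathcal R}_F^2}{n\eta^2}\right]\to0,
\]
because $\norm{\mathcal R}_F^2/n=O_P(\delta^{-1/2})$. By Markov's inequality, both $\Prob(\norm{\mathcal R_{i*}}>\eta\mid\xi_i)$ and $\Prob(\mathcal E^c\mid\xi_i)$ tend to zero in probability.

It remains to find the limit of $G^{-1}\zeta_i$. Given the latent sequence, $\zeta_i$ is a sum of independent centered vectors of norm at most $C\delta^{-1/2}$, so the Lindeberg condition holds. By Equation~\eqref{Eq::Population}, $\phi_{ij}-\ip{\xi_i}\mu^{-\alpha}\phi(\xi_i,\xi_j)\to0$ uniformly in $j$. Hence
\[
    \operatorname{Cov}(\zeta_i)=\frac1n\sum_{j\neq i}\ip{\xi_i}{\xi_j}\bigl(1-\rho\ip{\xi_i}{\xi_j}\bigr)\phi_{ij}\phi_{ij}^\top\longrightarrow\frac{\Gamma_\alpha(\xi_i)}{\ip{\xi_i}\mu^{2\alpha}}.
\]
The Lindeberg--Feller theorem and $G\to\Upsilon_\alpha$ show that $G^{-1}\zeta_i$ converges in distribution to $N(0,\Sigma_\alpha(\xi_i))$ for almost every latent sequence. The limit depends only on $\xi_i$, so by bounded convergence the same holds conditional on $\xi_i$ alone. With Equation~\eqref{Eq::Rescale}, this proves Equation~\eqref{Eq::CLT}.
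\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
The eigenvalues in $\hat\Lambda$ may diverge, so we first show that a small set of rows cannot account for the cancellation in Proposition~\ref{Prop::Lost}. For a set $J$ of nodes, let $y_J$ agree with $y$ on $J$ and vanish elsewhere. The entries of $Y\mu$ are at least $\gamma n^{-1/2}$, so $|y_J|\leq CY\mu$ entrywise. Since $M$ has nonnegative entries, Lemma~\ref{Lm::Linear} shows that, with high probability, for all $J$,
\[
    \norm{My_J}\leq C\norm{MY\mu}\leq C\bigl(\norm{YG\mu}+\norm{EY\mu}\bigr)\leq C.
\]
By the Cauchy--Schwarz inequality in an eigenbasis of $M$,
\begin{equation}
\label{Eq::SmallSets}
    \bigl\|\hat Y^\top y_J\bigr\|^2=y_J^\top\hat U\hat\Lambda_+\hat U^\top y_J\leq\norm{y_J}\norm{My_J}\leq C(|J|/n)^{1/2}.
\end{equation}

For orthogonal $Q$ and $c_0\in(0,1)$, let $J(Q)=\{i:\sqrt n\,\|(\hat YQ-Y)_{i*}\|>c_0\}$. By Equation~\eqref{Eq::Rescale}, this is the set in Equation~\eqref{Eq::Failure}. Suppose that $J=J(Q)$ has at most $c_0n$ elements for some $Q$, and put $\hat y=\hat YQv$. Then
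\[
    \norm y^2=\norm{y_J}^2+\ip{y_{J^c}}{y-\hat y}-\ip{y_J}{\hat y}+\ip y{\hat y}\leq Cc_0+Cc_0^{1/4}+\bigl\|\hat Y^\top y\bigr\|,
\]
where we used Equation~\eqref{Eq::SmallSets} for the third term, and $C$ depends on neither $Q$ nor $c_0$. Choose $c_0$ with $Cc_0+Cc_0^{1/4}<\lambda/2$. Since $\norm y^2\to\lambda$, Proposition~\ref{Prop::Lost} shows that the displayed inequality fails with high probability. This proves Equation~\eqref{Eq::Failure}.

For the last claim, we return to the unconditional law and define
\[
    \tau(i_1,\ldots,i_m)=\min_Q\max_{a\leq m}\sqrt n\,\bigl\|(\hat YQ-Y)_{i_a*}\bigr\|.
\]
This quantity depends only on $(\hat Y\hat Y^\top,Y)$, whose law is invariant under relabeling by Definition~\ref{Def::Embedding}. Thus $\tau(1,\ldots,m)$ has the same law as $\tau(i_1,\ldots,i_m)$ for an independent uniform sample of $m$ distinct nodes.

We have $\|(\hat YQ-Y)_{i*}\|=\|\hat Y_{i*}-Y_{i*}Q^\top\|$, and $\sqrt n\norm Y_{2\to\infty}\leq C$ with high probability. Let $\mathcal Q$ be a finite $c_0/(2C)$-net of the orthogonal group in spectral norm; it does not depend on $n$. If $\tau(i_1,\ldots,i_m)\leq c_0/2$, then the sample avoids $J(Q)$ for some $Q\in\mathcal Q$. By Equation~\eqref{Eq::Failure},
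\[
    \Prob\bigl(\tau(1,\ldots,m)\leq c_0/2\bigr)\leq|\mathcal Q|(1-c_0)^m+o(1).
\]
Fix $m$ with $|\mathcal Q|(1-c_0)^m<1/2$. For any choice of $Q_n$ and all large $n$, with probability at least $1/2$ one of the first $m$ rows of $\sqrt{n\delta}(\hat YQ_n-Y)$ has norm greater than $c_0\sqrt\delta/2$. Since $\delta\to\infty$, at least one of these $m$ rows is not tight.
\end{proof}

\end{document}
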